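\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}_{\alpha,L}}

\title{A Short Proof of the Tight Concentration Inequality\\ for Sub-Weibull Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bong and Kuchibhotla determined, up to constants, the largest $p$-th moment of a weighted sum of independent centered random variables with bounded generalized Bernstein--Orlicz norms. We give a short proof from first principles, with explicit constants. The upper bound comes from one multinomial expansion, the same for every tail order $\alpha>0$. The lower bound comes from Gaussian and three-point distributions. Orlicz norm and tail bounds follow directly. We also show that the lower bound as originally stated fails for $\alpha>2$, and we find the correct order in that range.
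\end{abstract}

\noindent\textbf{Keywords:} concentration inequality; sub-Weibull random variables; generalized Bernstein--Orlicz norm; moment method.

\noindent\textbf{MSC2020 subject classifications:} 60G50; 60E15.

\section{Introduction}

Bernstein's inequality has a proof of a few lines, because the moment generating function of an independent sum factorizes. That proof is not available for random variables with tails like $\exp(-t^\alpha)$, $\alpha<1$, such as products of three or more independent Gaussians. Sums of these \emph{sub-Weibull} variables still have Gaussian tails near the origin and Weibull tails far from it. The generalized Bernstein--Orlicz (GBO) norm of Kuchibhotla and Chakrabortty \cite{KC} measures both regimes. In the form used in \cite{BK}, it is
\[
\|X\|_{\phi_{\alpha,L}}=\inf\{\eta>0:\E\,\phi_{\alpha,L}(|X|/\eta)\le1\},
\qquad
\phi_{\alpha,L}(x)=\exp\bigl(\min\{x^2,(x/L)^\alpha\}\bigr)-1,
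\]
where the minimum is read as $x^2$ when $L=0$.

The main theorem of Bong and Kuchibhotla \cite[Theorem 2.1]{BK} gives matching upper and lower bounds for the worst-case moments of a weighted sum under GBO norm constraints. Their proof symmetrizes the summands, compares them with an extremal family, and then splits into two cases. For $\alpha>1$ it extends the theorem of Gluskin and Kwapie\'n \cite{GK} on log-concave tails. For $\alpha\le1$ it uses Lata{\l}a's moment formula \cite{L}, his estimates for both log-concave and log-convex tails, and an interpolation inequality from \cite{Bo}. The earlier bounds for a single Weibull regime in \cite{KC,ZW} also rest on \cite{L}. One could instead split each summand into a Gaussian part and a Weibull part and quote \cite{GK} and \cite{HMO}, but the work is then done by those theorems. Arguments based on moment generating functions cover related cases. Shen and Lv \cite{SL} treat a single Weibull regime with $\alpha\ge1$, and Bakhshizadeh, Maleki and de la Pe\~na \cite{BMP} treat identically distributed heavy-tailed summands by truncation.

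In this paper, we prove the moment bound without any of these results. The proof needs no symmetrization, truncation or comparison principle, and it handles light and heavy tails together. A term in the expansion of the $2m$-th moment of a centered sum vanishes unless it involves at most $m$ summands, each at least twice. We remove one square from each summand in such a term and add up what is left. The result is a power of a sum of at most $m$ absolute values, which H\"older's inequality bounds pointwise. The removed squares give the Gaussian part of the bound, and the pointwise estimate gives the Weibull part. Each part is then matched by an explicit family of distributions.

Expanding an even moment and discarding the terms with a lone factor is the classical proof of Khintchine's inequality; see \cite{Ka,SS} for its use under Bernstein-type moment conditions. Our contribution is the resummation in Lemma~\ref{lem:main} and the observation that it yields the tight bound. The weighted second moment in that lemma plays the role of $\E[Y^2e^{\lambda|Y|}]$ in the usual proof of Bernstein's inequality. In the lower bound, the idea of making $p$ coordinates large simultaneously comes from \cite{GK} and is also used in \cite{BK}.

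Two points in the statement of \cite[Theorem 2.1]{BK} need correction. Its lower bound is asserted for every $\alpha$, but it is false for $\alpha>2$. For $\alpha<1$, its Weibull term must contain the largest Weibull scale among all the summands. The authors use it that way, but their ordering convention does not guarantee it. We prove the theorem for every $\alpha$ for which it holds, and we give the correct two-sided bound for $\alpha>2$. The counterexamples are in Section~\ref{sec:compare}.

\section{Main Results}\label{sec:main}

Fix $\alpha>0$ and vectors $a,L\in[0,\infty)^n$ with $a\ne0$. Let $\cX$ be the class of families $(X_1,\dots,X_n)$ of independent mean zero random variables with $\|X_i\|_{\phi_{\alpha,L_i}}\le1$. We study $X^*=\sum_{i=1}^na_iX_i$. Put
\[
\bar L_i=\max\{1,L_i\},\qquad b_i=a_iL_i,\qquad \sigma=\Bigl(\sum_{i=1}^na_i^2\bar L_i^2\Bigr)^{1/2},
\]
and number the summands so that $b_1\ge\dots\ge b_n$. Let $\beta=\alpha/(\alpha-1)$ if $\alpha>1$ and $\beta=\infty$ if $\alpha\le1$. For real $p\ge1$, define
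\[
B_p=\|(b_i:i\le p)\|_\beta,\qquad R(p)=\sqrt p\,\sigma+p^{1/\alpha}B_p .
\]

\medskip
\noindent\textbf{Notation.} We write $C(\alpha)$ for a constant, at least $1$, that depends only on $\alpha$ and may differ between occurrences. Two constants are fixed throughout:
\begin{equation}\label{eq:kappa}
\kappa=\sup_{x\ge0}\,\max\{x^{1/2},x^{1/\alpha}\}\,e^{-x/4}
=\max\Bigl\{\Bigl(\frac2e\Bigr)^{1/2},\Bigl(\frac4{e\alpha}\Bigr)^{1/\alpha}\Bigr\},
\qquad c=4^{-1/\alpha}.
\end{equation}

\subsection{Optimal Moment Bound}

We begin with the theorem of Bong and Kuchibhotla.

\begin{theorem}\label{thm:moment}
For every $\alpha>0$ and $p\ge1$,
\begin{equation}\label{eq:upper}
\sup_{\cX}\|X^*\|_p\le3\kappa\,R(p).
\end{equation}
For every $0<\alpha\le2$ and $p\ge1$,
\begin{equation}\label{eq:lower}
\sup_{\cX}\|X^*\|_p\ge\frac{c}{2e^3}\,R(p).
\end{equation}
\end{theorem}

When $\alpha>2$, Weibull tails are lighter than Gaussian ones, and the $\lfloor p\rfloor$ largest $b_i$ must be left out of the Gaussian term. The resulting expression has the shape familiar from \cite{GK}. See also \cite{SL} on the change of behavior at $\alpha=2$.

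\begin{theorem}\label{thm:light}
Let $\alpha>2$, $p\ge1$, and
$\widetilde R(p)=\sqrt p\,\|a\|_2+p^{1/\alpha}B_p+\sqrt p\,\|(b_i:i>p)\|_2$. Then
\[
\frac{\widetilde R(p)}{C(\alpha)}\le\sup_{\cX}\|X^*\|_p\le C(\alpha)\widetilde R(p).
\]
\end{theorem}

\begin{remark}\label{rem:Z}
As in \cite{BK}, a single family attains these suprema up to $C(\alpha)$, for all $p$ and $a$. It is a constant multiple of $(Z_1,\dots,Z_n)$, where the $Z_i$ are independent and symmetric with $\Pr[|Z_i|\ge t]=\exp(-\min\{t^2,(t/L_i)^\alpha\})$. Our proofs do not use this fact; we recover it in Section~\ref{sec:compare}.
\end{remark}

\subsection{Optimal GBO Norm Bound}

The next result corresponds to \cite[Theorem 2.3]{BK}.

\begin{theorem}\label{thm:gbo}
Let $L^*=\|b\|_\beta/\sigma$. For every $\alpha>0$,
\[
\sup_{\cX}\|X^*\|_{\phi_{\alpha,L^*}}\le C(\alpha)\,\sigma .
\]
If $\alpha\le2$, the supremum is also at least $\sigma/C(\alpha)$.
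\end{theorem}

In \cite{BK}, $L^*$ carries an extra constant factor. This changes the norm by at most that factor, since $\phi_{\alpha,L^*}(x/A)\le\phi_{\alpha,AL^*}(x)\le\phi_{\alpha,L^*}(x)$ for $A\ge1$.

\subsection{Optimal Tail Probability Bound}

The last result corresponds to \cite[Theorem 2.4]{BK}. Define
\begin{gather*}
Q(t)=\sup_{\cX}\Pr[|X^*|\ge t],\qquad K(t)=\sup\{p\ge1:R(p)\le t\},\\
H(t)=\min\bigl\{(t/\sigma)^2,(t/\|b\|_\beta)^\alpha\bigr\},
\end{gather*}
with $H(t)=(t/\sigma)^2$ if $b=0$.

\begin{theorem}\label{thm:tail}
For $t\ge R(1)$,
\begin{equation}\label{eq:tailK}
e^{-C(\alpha)K(t)}\le Q(t)\le2e^{-K(t)/C(\alpha)},
\end{equation}
where the upper bound holds for all $\alpha>0$ and the lower bound for $\alpha\le2$. For $t\ge0$,
\begin{equation}\label{eq:tailH}
\frac1{C(\alpha)}e^{-C(\alpha)H(t)}\le Q(t)\le2e^{-H(t)/C(\alpha)},
\end{equation}
where the upper bound holds for all $\alpha>0$ and the lower bound for $\alpha\le1$.
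\end{theorem}

The factor $2$ in \eqref{eq:tailK} is absent from \cite{BK}. Section~\ref{sec:compare} shows that it cannot be dropped in general.

\section{Discussion}

The proof explains the two terms of $R(p)$. The first is the size of a Gaussian sum. The second is the largest value of $\sum b_is_i^{1/\alpha}$ when a total log-probability cost $\sum s_i=p$ is shared among at most $p$ summands. The ranges $\alpha\le1$ and $\alpha>1$ differ only in whether it is best to spend everything on one summand. That is a deterministic question, settled in Lemma~\ref{lem:holder}.

The proof of \eqref{eq:upper} never considers more than $2\lfloor p\rfloor$ summands at once. The bound therefore holds, with the same constant, when the $X_i$ are only $2\lfloor p\rfloor$-wise independent. We have not optimized the constants, and we do not address the questions on variances and $U$-statistics raised in \cite{BK}. For variance-sensitive bounds with $\alpha\ge1$, see \cite{SL}.

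\section{Proofs}

\subsection{Preliminary Lemmas}

Let $N_i(x)=\min\{x^2,(x/L_i)^\alpha\}$ for $x\ge0$. Its inverse is $s\mapsto\max\{s^{1/2},L_is^{1/\alpha}\}$. By monotone convergence,
\begin{equation}\label{eq:class}
\|X_i\|_{\phi_{\alpha,L_i}}\le1\quad\Longleftrightarrow\quad\E\,e^{N_i(|X_i|)}\le2 .
\end{equation}
We use two lemmas, both proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:main}
Let $m\ge1$ be an integer. Let $(Y_i,W_i)$, $1\le i\le n$, be independent pairs of random variables with $\E Y_i=0$, $\E Y_i^{2m}<\infty$ and $W_i\ge1$. Suppose that, for a constant $M$,
\begin{equation}\label{eq:hyp}
\sum_{i\in I}|Y_i|\le M\prod_{i\in I}W_i^{1/(2m)}\qquad\text{whenever }1\le|I|\le m .
\end{equation}
Then $\|\sum_iY_i\|_{2m}\le M+\sqrt{mV}$, where $V=\sum_i\E[Y_i^2W_i]$.
\end{lemma}

\begin{lemma}\label{lem:holder}
For every nonempty index set $I$ and every $T\ge0$,
\[
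\max\Bigl\{\sum_{i\in I}b_is_i^{1/\alpha}:\ s_i\ge0,\ \sum_{i\in I}s_i=T\Bigr\}=T^{1/\alpha}\|(b_i:i\in I)\|_\beta .
\]
\end{lemma}

\subsection{Proofs for Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
\textbf{Upper bound.} Let $m=\lfloor p\rfloor$, so that $m\le p\le2m$. Put
\[
Y_i=a_iX_i,\qquad \xi_i=N_i(|X_i|),\qquad W_i=e^{\xi_i/2}.
\]
Then $|X_i|=\max\{\xi_i^{1/2},L_i\xi_i^{1/\alpha}\}$ and $\E e^{\xi_i}\le2$, so $X_i$ has moments of all orders. Let $1\le|I|\le m$ and $T=\sum_{i\in I}\xi_i$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:holder}, followed by \eqref{eq:kappa} at $x=T/m$, give
\[
\sum_{i\in I}|Y_i|\le\|a\|_2T^{1/2}+B_pT^{1/\alpha}\le Me^{T/(4m)},
\qquad M:=\kappa\bigl(\sqrt p\,\|a\|_2+p^{1/\alpha}B_p\bigr).
\]
This is \eqref{eq:hyp}. Next, \eqref{eq:kappa} at $x=\xi_i$ gives $|X_i|\le\kappa\bar L_ie^{\xi_i/4}$. Hence $Y_i^2W_i\le\kappa^2a_i^2\bar L_i^2e^{\xi_i}$ and $V\le2\kappa^2\sigma^2$. By Lemma~\ref{lem:main} and $\|a\|_2\le\sigma$,
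\[
\|X^*\|_p\le\|X^*\|_{2m}\le M+\kappa\sqrt{2p}\,\sigma\le3\kappa R(p).
\]

\medskip
\noindent\textbf{Lower bound.} We exhibit one family for each term of $R(p)$.

First take $X_i=c\bar L_ig_i$, where $g,g_1,\dots,g_n$ are independent standard Gaussian variables. We have $N_i(\bar L_ix)\le\max\{x^2,x^\alpha\}$. Since $\alpha\le2$ and $c^2\le c^\alpha=1/4$, it follows that $N_i(|X_i|)\le(1+g_i^2)/4$. Thus $\E e^{N_i(|X_i|)}\le e^{1/4}\sqrt2<2$, and the family lies in $\cX$ by \eqref{eq:class}. The sum $X^*$ has the law of $c\sigma g$. Integrating the Gaussian density over $[\sqrt p,\sqrt p+1]$ gives
\begin{equation}\label{eq:gauss}
\Pr[X^*\ge c\sqrt p\,\sigma]=\Pr[g\ge\sqrt p]\ge(2\pi)^{-1/2}e^{-2p}\ge e^{-3p}.
\end{equation}

Second, use Lemma~\ref{lem:holder} to choose $s_i\ge0$, $i\le p$, with $\sum s_i=p$ and $\sum b_is_i^{1/\alpha}=p^{1/\alpha}B_p$. Independently for each $i\le p$, let $X_i$ be $L_is_i^{1/\alpha}$ times a uniform random sign with probability $e^{-s_i}$, and $0$ otherwise. Let $X_i=0$ for $i>p$. Since $N_i(L_is_i^{1/\alpha})\le s_i$, we have $\E e^{N_i(|X_i|)}\le1+e^{-s_i}e^{s_i}=2$. So this family lies in $\cX$, for any $\alpha>0$, and
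\begin{equation}\label{eq:three}
\Pr[X^*\ge p^{1/\alpha}B_p]\ge\prod_{i\le p}\frac{e^{-s_i}}2\ge(2e)^{-p}\ge e^{-3p}.
\end{equation}

One of the two terms of $R(p)$ is at least $R(p)/2$. Hence one of the two families satisfies
\begin{equation}\label{eq:witness}
\Pr[X^*\ge cR(p)/2]\ge e^{-3p},
\end{equation}
and for that family $\|X^*\|_p\ge e^{-3}cR(p)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
Keep $m$, $M$, $Y_i$ and $W_i$ as in the preceding upper bound, and put $\tau=\|(b_i:i>p)\|_2$. Inequality \eqref{eq:hyp} for $I=\{i:i\le p\}$, together with $\E W_i\le2$, gives
\[
\Bigl\|\sum_{i\le p}Y_i\Bigr\|_{2m}\le\sqrt2\,M\le\sqrt2\,\kappa\widetilde R(p).
\]
For the remaining summands, the parameter corresponding to $\sigma$ is at most $\|a\|_2+\tau$, and the one corresponding to $B_p$ is at most $B_p$. So \eqref{eq:upper} gives $\|\sum_{i>p}Y_i\|_p\le3\kappa\widetilde R(p)$. This proves the upper bound.

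For the lower bound, it suffices to reach a fixed fraction of each term of $\widetilde R(p)$ with probability at least $e^{-3p}$. The family $X_i=g_i/2$ lies in $\cX$ and does this for $\sqrt p\,\|a\|_2$, as in \eqref{eq:gauss}. The second term is covered by \eqref{eq:three}.

For the third term, take $X_i=L_i\varepsilon_i/2$ with independent uniform signs $\varepsilon_i$. This family lies in $\cX$ because $2^{-\alpha}<\log2$. We split the sum into blocks, an idea from \cite{MS}. For $1\le j\le m$, let $S_j=\sum_{k\ge0}b_{j+km}\varepsilon_{j+km}$, with $b_i=0$ for $i>n$. By monotonicity, $b_{j+km}^2$ is at least the average of $b_i^2$ over $(k+1)m<i\le(k+2)m$. Hence $\E S_j^2\ge\tau^2/m$. Also $\E S_j^4\le3(\E S_j^2)^2$. We may assume $\tau>0$. Apply the Paley--Zygmund inequality $\Pr[U\ge\frac14\E U]\ge\frac9{16}(\E U)^2/\E U^2$ to $U=S_j^2$. By symmetry, $\Pr[S_j\ge\tau/(2\sqrt m)]\ge3/32>e^{-3}$. The $S_j$ are independent and $X^*=\frac12\sum_jS_j$, so $\Pr[X^*\ge\sqrt m\,\tau/4]\ge e^{-3p}$. Finally, $m\ge p/2$.
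\end{proof}

The two remaining proofs share a tail estimate. Let $\gamma=\min\{1/2,1/\alpha\}$, and define $\lambda>1$ by $\lambda^\gamma=\max\{6\kappa,2/c\}$. Since $B_p$ is nondecreasing, $R(\lambda p)\ge\lambda^\gamma R(p)$. For $p\ge\lambda$, \eqref{eq:upper} therefore gives $\|X^*\|_{p/\lambda}\le R(p)/2$. By Markov's inequality,
\begin{equation}\label{eq:Qupper}
Q(R(p))\le2^{1-p/\lambda}\qquad(p\ge1),
\end{equation}
the case $p<\lambda$ being trivial. If $p=H(t/2)\ge1$, then $R(p)\le t$. Thus
\begin{equation}\label{eq:QH}
Q(t)\le2^{1-H(t/2)/\lambda}\le2e^{-H(t)/A}\qquad(t\ge0)
\end{equation}
for some $A\ge1$ depending only on $\alpha$. Here the case $H(t/2)<1$ is trivial.

\begin{proof}[Proof of Theorem~\ref{thm:gbo}]
Note that $\phi_{\alpha,L^*}(x/\sigma)=e^{H(x)}-1$. By \eqref{eq:QH}, the variable $U=H(|X^*|)/A$ satisfies $\Pr[U\ge u]\le2e^{-u}$, so
\[
\E e^{U/3}\le1+\int_0^\infty\tfrac23e^{-2u/3}\,du=2 .
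\]
With $D=(3A)^{1/\min\{2,\alpha\}}$ we have $H(|X^*|/D)\le U/3$. Hence $\|X^*\|_{\phi_{\alpha,L^*}}\le D\sigma$.

If $\alpha\le2$, then $\beta\ge2$, so $L^*\le1$ and $\phi_{\alpha,L^*}\ge\phi_{\alpha,1}$. The Gaussian family in \eqref{eq:gauss} then has $\|X^*\|_{\phi_{\alpha,L^*}}\ge c\sigma\|g\|_{\phi_{\alpha,1}}\ge\sigma/C(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
The upper bound in \eqref{eq:tailK} follows by applying \eqref{eq:Qupper} to every $p\ge1$ with $R(p)\le t$. The upper bound in \eqref{eq:tailH} is \eqref{eq:QH}.

Let $\alpha\le2$. Since $R(p)\le cR(\lambda p)/2$, inequality \eqref{eq:witness} at $\lambda p$ gives $Q(R(p))\ge e^{-3\lambda p}$ for $p\ge1$. The choice $p=2K(t)$ has $R(p)>t$, which proves the lower bound in \eqref{eq:tailK}. If $\alpha\le1$, then $B_p=\|b\|_\beta$ for all $p\ge1$. The choice $p=1+H(t)$ then has $R(p)\ge t$, which proves the lower bound in \eqref{eq:tailH}.
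\end{proof}

\subsection{Proof of Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Put $q=2m$ and expand
\[
\E\Bigl(\sum_iY_i\Bigr)^q=\sum_{k_1+\dots+k_n=q}q!\;\E\prod_i\frac{Y_i^{k_i}}{k_i!}.
\]
A term with some $k_i=1$ vanishes. Every other term has a support $I=\{i:k_i>0\}$ of some size $1\le r\le m$. On $I$ we write $k_i=j_i+2$, where $j_i\ge0$ and $\sum_{i\in I}j_i=q-2r$. Since $(j+2)!\ge2\,j!$, the terms with support $I$ add up to at most
\begin{align*}
\frac{q!}{2^r}\,\E\Bigl[\prod_{i\in I}Y_i^2\sum_{(j_i)}\prod_{i\in I}\frac{|Y_i|^{j_i}}{j_i!}\Bigr]
&=\frac{q!}{2^r(q-2r)!}\,\E\Bigl[\Bigl(\sum_{i\in I}|Y_i|\Bigr)^{q-2r}\prod_{i\in I}Y_i^2\Bigr]\\
&\le\frac{q!\,M^{q-2r}}{2^r(q-2r)!}\prod_{i\in I}\E[Y_i^2W_i].
\end{align*}
The equality is the multinomial theorem, and the inequality uses \eqref{eq:hyp} and $W_i\ge1$. The sum of the last product over all $I$ of size $r$ is at most $V^r/r!$. Since $(2r)!/(2^rr!)\le r^r\le m^r$, we conclude that
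\[
\E\Bigl(\sum_iY_i\Bigr)^q\le\sum_{r=1}^m\binom q{2r}M^{q-2r}(mV)^r\le\bigl(M+\sqrt{mV}\bigr)^q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:holder}]
By homogeneity, assume $T=1$. For $\alpha>1$, the claim is H\"older's inequality with its equality case. For $\alpha\le1$, we have $s_i^{1/\alpha}\le s_i$, so the sum is at most $\max_{i\in I}b_i$. This value is attained by putting $s_i=1$ at a largest $b_i$.
\end{proof}

\section{Comparison with the Original Statements}\label{sec:compare}

Nothing in this section is used in the proofs above.

\medskip
\noindent\textbf{The ordering.} In \cite{BK} the summands are sorted by $a_i\bar L_i$ rather than by $b_i$. Let $J$ index the $\min\{n,\lfloor p\rfloor\}$ largest values of $a_i\bar L_i$. The expression in \cite[Theorem 2.1]{BK} is the larger of the two terms of
\[
R'(p)=\sqrt p\,\sigma+p^{1/\alpha}\|(b_i:i\in J)\|_\beta .
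\]
We always have $R'(p)\le R(p)$, so \eqref{eq:lower} implies the lower bound as stated there for $\alpha\le2$. For $i\notin J$ we have $b_i\le a_i\bar L_i\le\sigma/\sqrt p$, and hence $B_p\le\|(b_i:i\in J)\|_\beta+p^{1/\beta-1/2}\sigma$. If $\alpha\ge1$, then $1/\alpha+1/\beta=1$, so $R(p)\le2R'(p)$. Thus \eqref{eq:upper} implies the upper bound as stated there for $\alpha\ge1$.

For $\alpha<1$, the norm in the second term is identified with $\|b\|_\infty=B_p$ in \cite[Section 2.3]{BK}, and that version is \eqref{eq:upper}. The literal version with $R'(p)$ is false. For an integer $p$, take $p$ summands with $(a_i,L_i)=(2,0)$ and one with $(a_i,L_i)=(1,1)$. Then $R'(p)=\sqrt{p(4p+1)}=o(p^{1/\alpha})$, while the supremum is at least $e^{-3}p^{1/\alpha}$ by \eqref{eq:three}.

\medskip
\noindent\textbf{The lower bound for $\alpha>2$.} Take $n=1$, $a_1=1$ and $L_1=\sqrt p$. Then $R'(p)=R(p)\ge p$. By Theorem~\ref{thm:light}, the supremum is at most $C(\alpha)(\sqrt p+p^{1/2+1/\alpha})=o(p)$. So \eqref{eq:lower} fails for every $\alpha>2$, whatever the constant.

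\medskip
\noindent\textbf{The factor $2$ in \eqref{eq:tailK}.} Take $\alpha=1/3$, $n=25$ and $a_i=L_i=1$, so that $R(1)=6$ and $K(6)=1$. Let $X_i$ equal $1/2$ with probability $49/50$, and $-49/2$ otherwise. Then $\E X_i=0$ and $\E e^{N_i(|X_i|)}\le e^{1/4}+e^3/50<2$. The sum $X^*$ is always an odd multiple of $25/2$, so $Q(6)=1$.

\medskip
\noindent\textbf{The family $Z_i$.} We prove Remark~\ref{rem:Z}. The variable $N_i(|Z_i|)$ is standard exponential, and $N_i(x/D)\le N_i(x)/2$ for $D=\max\{\sqrt2,2^{1/\alpha}\}$. Hence $(Z_i/D)_i\in\cX$ by \eqref{eq:class}.

All the families in our lower bounds are symmetric. It therefore suffices to show $\|X^*\|_p\le2\|\sum_ia_iZ_i\|_p$ for symmetric families in $\cX$. This is the standard contraction argument \cite[Lemma 4.6]{LT}. Let $\delta_i$ be independent Bernoulli$(1/2)$ variables, independent of the $X_i$. By \eqref{eq:class} and Markov's inequality, $\Pr[|\delta_iX_i|\ge t]\le\Pr[|Z_i|\ge t]$ for $t>0$. The function $u\mapsto\E|\sum_ia_i\varepsilon_iu_i|^p$ is even and convex in each coordinate, so it is nondecreasing in each $|u_i|$. Jensen's inequality in the $\delta_i$, followed by this monotonicity, gives
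\[
\tfrac12\|X^*\|_p\le\Bigl\|\sum_ia_i\delta_iX_i\Bigr\|_p\le\Bigl\|\sum_ia_iZ_i\Bigr\|_p .
\]

\end{document}
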